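# A Liouville Theorem for Generalized Urn Schemes and the Limits of Learning in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Arthur's urn learning algorithm in games with any number of players and actions. We prove that in almost every game the probability of converging to a mixed equilibrium is zero, and we determine the possible limits exactly. In particular, if there is no strict Nash equilibrium and the urns grow linearly at a rate not below the payoffs, then play almost surely oscillates forever. For two players we also exclude limit cycles and all other sets of zero volume inside a face of the strategy space. The proofs rest on a version of Liouville's theorem for generalized urn schemes, which needs neither an unstable direction nor an invariant of motion. It applies to exponential weights as well. *Journal of Economic Literature Classification Numbers: C73, D83*

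## 1 Introduction

Many games have equilibria only in mixed strategies. If equilibrium is to be justified as the outcome of learning, one has to know whether simple learners can arrive at such a point. The simplest learners see nothing but their own payoffs and tend to repeat what has paid well. Arthur (1993) modelled them by urns whose size is normalized to a prescribed sequence.

Posch (1994, 1997) analyzed this algorithm for 2×2 games and found two regimes. With a strict Nash equilibrium, play converges to a pure profile. Without one, it cycles with positive probability, although his theorem still allows convergence to the mixed equilibrium. The proof of cycling uses an invariant of motion of the expected dynamics, which is the replicator dynamics. For general games no such invariant is available.

Later work on urn learning excludes equilibria that are linearly unstable (Laslier *et al.*, 2001; Hopkins and Posch, 2005). The remaining mixed equilibria are *neutral*: the eigenvalues along their support are all purely imaginary. These occur in open sets of arbitrarily large games, and linearization cannot decide their fate. Indeed, Beggs (2005) showed that the urn scheme *without* normalization does converge to the neutral equilibrium of a constant-sum 2×2 game.

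In the deterministic theory, neutral equilibria are treated by conservation of volume, which prevents asymptotic stability (Eshel and Akin, 1983; Hofbauer, 1996; Vlatakis-Gkaragkounis *et al.*, 2020). For stochastic regularized learning, Giannou *et al.* (2021) regard volume arguments as inapplicable. They show by other means that mixed equilibria are not stochastically asymptotically stable, which still permits convergence with positive probability. Cauvin *et al.* (2025) exclude mixed limits in a continuous time model with persistent noise. In Posch's model, however, the total variance of the noise is finite.

In this paper we show that conservation of volume does carry over to the stochastic process. We deduce that in almost every finite game, and for every normalization $Cn^\nu$ with $0<\nu\le1$, the urn process has probability zero of converging to anything but a pure profile. For linear normalization with $C$ at least the largest payoff, the possible limits are exactly the strict Nash equilibria. Thus the existence of a strict equilibrium, which separates Posch's two regimes, decides in games of every size whether learning can converge at all.

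Section 2 recalls what is known about unattainable points, and section 3 introduces the learning algorithm. Section 4 contains the general results on urn schemes. We apply them to games in section 5 and classify the dynamics in section 6. The proofs are collected in the appendix.

## 2 Urn Models and Unattainable Points

A point is called *attainable* if the process converges to it with positive probability. There are two classical reasons why a fixed point may be unattainable.

The first is instability. If the expected motion points away from the fixed point in some direction, then noise in that direction is amplified. This was proved in increasing generality by Hill *et al.* (1980), Arthur *et al.* (1988), Pemantle (1990) and Brandière and Duflo (1996). Benaïm (1999) treats unstable periodic orbits and normally hyperbolic sets.

The second appears in Polya's urn. There the expected motion vanishes and nothing is unstable. Yet no given point is attainable, since the limit has a density.

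We extend the second mechanism to every expected motion that does not contract volume. The difficulty is that an urn process starts from one point and has finitely many possible states in each round, so that it occupies no volume. We therefore smooth its distribution on the scale of the noise, and show that the smoothed density stays bounded in $L^2$. The argument adapts the energy method of Nash (1958) and the idea of commutator estimates of DiPerna and Lions (1989).

## 3 The Learning Algorithm for the Normal Form Game

There are finitely many players $p$ with finite, disjoint action sets $A^p$ and payoffs $u^p(a)>0$. Let $Q$ be the set of mixed strategy profiles. For an action $i\in A^p$ let $u_i(x)$ be its expected payoff against $x\in Q$, and set
$$\lambda_i(x):=u_i(x)-\sum_{j\in A^p}x_ju_j(x).$$

At round $n$ each player has an urn of total mass $Cn^\nu$, where $C>0$ and $0<\nu\le1$. The compositions of the urns form the profile $x(n)$, and $x(1)$ is an interior point of $Q$. The players draw their actions independently from their urns, which gives a pure profile $a_n$. Each adds his payoff to the mass of the action drawn and rescales his urn. With $\gamma_n:=1/(Cn^\nu)$ this reads
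$$x_i(n+1)=\frac{x_i(n)+\gamma_nu^p(a_n)\mathbf 1\{a_n^p=i\}}{1+\gamma_nu^p(a_n)},\qquad i\in A^p.\tag{1}$$
Posch (1994) considers $C=\nu=1$.

We write $\Delta$ for the increment from round $n$ to round $n+1$, and $\mathsf E_n$, $\mathrm{Cov}_n$ for moments conditional on the history $\mathbf F_n$ before the $n$-th draw. With $g_i(x,a):=u^p(a)(\mathbf 1\{a^p=i\}-x_i)$ we obtain
$$\Delta x=\gamma_n\,g(x,a_n)+O(\gamma_n^2),\tag{2}$$
$$\mathsf E_n\Delta x_i=\gamma_nx_i\big(\lambda_i(x)+O(\gamma_n)\big),\qquad \mathsf E_n|\Delta x_i|=O(\gamma_nx_i).\tag{3}$$
So the expected motion is the replicator dynamics $\dot x_i=x_i\lambda_i(x)$. We call its rest points *fixed points*.

Let $S$ be a set of actions containing at least one action $o(p)$ of each player. The *open face* $Q_S$ consists of the profiles with support $S$. The functions
$$\alpha_i:=\log(x_i/x_{o(p)}),\qquad i\in S\cap A^p,\ i\ne o(p),$$
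identify it with $\mathbf R^d$, where $d=\dim Q_S$. Under the replicator dynamics
$$\dot\alpha_i=u_i(x)-u_{o(p)}(x).\tag{4}$$
On $Q_S$ we write this as $\dot\alpha=F^S(\alpha)$. The right side of (4) does not depend on the strategy of player $p$. Hence $\operatorname{div}F^S=0$.

For $x\in Q_S$ let $\Sigma^S(\alpha)$ be the covariance matrix of $D\alpha(x)\,g(x,a)$, where $a$ is drawn from $x$. This matrix is positive definite. Indeed, a nonzero linear form in $\alpha$ can be written as $\sum_{i\in S}v_i\log x_i$, where the $v_i$ of each player sum to zero. Its derivative in the direction $g(x,a)$ is
$$\sum_pu^p(a)\,v_{a^p}/x_{a^p}.$$
This is positive if every player draws an action with maximal $v_i$, and negative if every player draws one with minimal $v_i$.

Let $\zeta_n:=\sum_{i\notin S}x_i(n)$. As long as $\alpha(n)$ is bounded and $\zeta_n$ is small, (2) gives $\Delta\alpha=O(\gamma_n)$ and
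$$\mathsf E_n\Delta\alpha=\gamma_n\big(F^S(\alpha)+O(\gamma_n+\zeta_n)\big),\qquad \mathrm{Cov}_n\Delta\alpha=\gamma_n^2\big(\Sigma^S(\alpha)+O(\gamma_n+\zeta_n)\big).\tag{5}$$

We call the game *regular* if at every fixed point $x^*$, with support $S$, the matrix $DF^S$ is nonsingular and $\lambda_i(x^*)\ne0$ for all $i\notin S$. The fixed points are then isolated, hence finite in number.

Lebesgue almost every game is regular (cf. Harsanyi, 1973). To see this, shift each $u_i$ by a constant. By Sard's theorem, almost all shifts within $S$ make $0$ a regular value of $F^S$. Almost all shifts outside $S$ then remove the ties at its countably many zeros.

For two players $DF^S$ has the form $\begin{pmatrix}0&M_1\\M_2&0\end{pmatrix}$. An equilibrium is therefore neutral whenever $M_1M_2$ has simple negative eigenvalues, and this is an open condition on the game.

## 4 Non-convergence Results

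In this section $(Y_n)$ is any adapted process in $\mathbf R^d$, $d\ge1$. The step sizes $\gamma_n$ may be any sequence decreasing to zero for which $1/\gamma_{n+1}-1/\gamma_n$ is bounded. Let $F_n$ be deterministic vector fields and $\Sigma_n$ deterministic fields of symmetric matrices such that, uniformly in $n$,

a. $F_n$ is bounded in $C^2$;

b. $\Sigma_n$ is bounded and Lipschitz, and $\Sigma_n\ge c_0I$ for some $c_0>0$.

Fix $K,\delta>0$ and a bounded sequence of numbers $\kappa_n\ge0$. Set $\beta_n:=\gamma_n+n^{-1/2-\delta}$. We consider the following conditions on the history at round $n$:

i. $|\Delta Y_n|\le K\beta_n$ with conditional probability one;

ii. $|\mathsf E_n\Delta Y_n-\gamma_nF_n(Y_n)|\le K\gamma_n\beta_n$;

iii. $|\mathrm{Cov}_n\Delta Y_n-\gamma_n^2\Sigma_n(Y_n)|\le K\gamma_n^{3/2}\beta_n$;

iv. $\operatorname{div}F_n\ge-\kappa_n$ on the ball of radius $\gamma_n^{1/4}$ around $Y_n$.

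We write $|B|$ for the Lebesgue measure of a set $B$ and $B[r]$ for its closed $r$-neighbourhood. The first theorem bounds the concentration of the process by the volume contraction of its expected motion.

**Theorem 1** *Assume (a) and (b). Let $G_n\in\mathbf F_n$, $n\ge n_0$, be events on which (i)–(iv) hold. Then there is a constant $M$ such that for all $n\ge n_0$ and all Borel sets $B$*
$$P\big(G_{n_0}\cap\dots\cap G_n\cap\{Y_n\in B\}\big)^2\le M\,\big|B[\sqrt{\gamma_n}]\big|\,\exp\Big(\sum_{k<n}\gamma_k\kappa_k\Big).$$

The process need not be Markov and the noise may be discrete. There is no further condition on the eigenvalues or Lyapunov exponents of the expected motion, and $\sum\gamma_n^2$ may be finite or infinite.

**Theorem 2** *Let $U\subseteq\mathbf R^d$ be open. Assume that (a) and (b) hold on compact subsets of $U$ and that $\operatorname{div}F_n\ge0$ on $U$. Let $\Omega_0$ be the event that, from some round on, $Y_n$ stays in a compact subset of $U$ and (i)–(iii) hold for some $K$ and $\delta$. Then for every null set $\mathcal N\subset U$*
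$$P\big(\Omega_0\cap\{\text{all limit points of }(Y_n)\text{ lie in }\mathcal N\}\big)=0.$$

## 5 Cycling

We return to the learning process (1) and denote the set of its limit points by $\mathcal L$. First we show that it cannot come to rest at a mixed profile.

**Theorem 3** *In any finite game with positive payoffs, let $x^*$ be a profile which is not pure. Assume $\lambda_i(x^*)\ne0$ for all actions outside its support. Then*
$$P\big(\lim_{n\to\infty}x(n)=x^*\big)=0.$$

For interior points this follows at once from Theorem 2. On the boundary more work is needed. For $\nu=1$ the unused actions may decay so slowly that their influence is much larger than the noise.

Next we restrict the sets on which the process can cycle.

**Theorem 4** *Let $Q_S$ be an open face of positive dimension, and let $\mathcal N\subset Q_S$ have measure zero in $Q_S$. Assume that either $S$ contains all actions, or the game is a regular two-player game. Then $P(\mathcal L\subseteq\mathcal N)=0$.*

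This excludes any countable family of periodic orbits, invariant tori of lower dimension or strange attractors of zero volume within the face. Posch's cycles are possible only because together they fill a set of positive area.

The method is not confined to urns. Under *exponential weights* each action has a score $y_i(n)$, and $x_i(n)$ is proportional to $e^{y_i(n)}$ within each $A^p$. We consider the two kinds of feedback studied by Giannou *et al.* (2021), again with $\gamma_n=1/(Cn^\nu)$.

- With *observed actions*, $a_n$ is drawn from $x(n)$ and $\Delta y_i=\gamma_nu^p(i,a_n^{-p})$. Here $0<\nu\le1$.
- With *bandit feedback*, $a_n$ is drawn from $\hat x_i=(1-\epsilon_n)x_i+\epsilon_n/|A^p|$ and $\Delta y_i=\gamma_nu^p(a_n)\mathbf 1\{a_n^p=i\}/\hat x_i$. Here we assume $\nu<1$, and that the numbers $\epsilon_n\to0$ satisfy $\sum\gamma_n^2/\epsilon_n<\infty$.

**Proposition 1** *In a regular game, under either kind of feedback, exponential weights converge to a profile that is not pure with probability zero.*

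## 6 Classification of the Dynamics

For two players we obtain the following counterpart of Posch's alternatives.

**Theorem 5** *In a regular two-player game the process (1) almost surely does one of the following:*

- *it converges to a pure profile;*
- *its limit set lies in one open face and contains a non-constant recurrent orbit of the replicator dynamics;*
- *some action is nearly abandoned and then revived infinitely often, that is, $\liminf x_i(n)=0<\limsup x_i(n)$.*

It remains to say which pure profiles are attainable. It is known that a learner whose steps are too large can lock into an inferior action (see Lamberton *et al.*, 2004; Hopkins and Posch, 2005). The second part of the next theorem gives the form this threshold takes in a general game. The first and third parts are our main result.

**Theorem 6** *Consider the process (1) in a regular game with any number of players.*

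1. *Almost surely, $x(n)$ either converges to a pure profile or does not converge.*
2. *For $\nu<1$ every pure profile is attainable. For $\nu=1$ a pure profile $a$ is attainable if and only if every player $p$ either plays a best reply at $a$ or receives $u^p(a)>C$.*
3. *Let $\nu=1$ and let no payoff exceed $C$. Then the attainable points are exactly the strict Nash equilibria. If there is none, then almost surely neither the strategy profile nor the vector of empirical action frequencies converges.*

By the result of Beggs (2005), the first part becomes false if the normalization of the urns is dropped. We do not know whether Theorem 4 holds on the proper faces of games with three or more players.

## 7 Appendix

The letters $K$ and $c$ denote positive constants that may change from line to line. On a given event, a bound valid for large $n$ may involve random constants and a random starting round. Splitting the event into countably many parts makes these deterministic, and we do so without comment.

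**Proof of Theorem 1:** Norms $\|\cdot\|$ and scalar products of functions are those of $L^2(\mathbf R^d)$.

*Step 1: the kernel.* Let $m:=d+4$, and let $\phi$ have Fourier transform $(1+|\xi|^2)^{-m}$. Explicitly,
$$\phi(x)=\frac1{(m-1)!}\int_0^\infty(4\pi t)^{-d/2}e^{-|x|^2/4t}\,t^{m-1}e^{-t}\,dt.$$
Thus $\phi$ is a positive $C^3$ probability density. Since $|x|^2/8t+t/2\ge|x|/2$, both $\phi$ and its derivatives up to order three are $O(e^{-|x|/2})$.

Let $\psi(x):=e^{-|x|/4}$. Write $\phi_\sigma(x):=\sigma^{-d}\phi(x/\sigma)$, and define $\psi_\sigma$ likewise. Let $\mu$ be a positive measure of mass at most one and $\rho:=\phi_\sigma*\mu$. Then
$$\|\psi_\sigma*\mu\|\le K\|\rho\|,\tag{6}$$
$$\|(x\phi_\sigma)*\mu\|\le2m\sigma^2\|\nabla\rho\|,\tag{7}$$
$$\|\rho\|^2\le\|\phi_\tau*\mu\|^2+2m(\tau^2-\sigma^2)\|\nabla\rho\|^2\qquad(\tau\ge\sigma),\tag{8}$$
$$\|\rho\|^2\le KR^d+R^{-2}\|\nabla\rho\|^2\qquad(R>0).\tag{9}$$

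For (6), note that $\psi(x-y)\ge\psi(x)\psi(y)$ gives $\psi\le K\psi*\phi$, and apply Young's inequality. The other three follow from Plancherel's theorem. For (7), the transform of $x\phi_\sigma$ has modulus at most $2m\sigma^2|\xi|\hat\phi_\sigma$. For (8), use the convexity of $s\mapsto(1+s|\xi|^2)^{-2m}$. For (9), split the integral at $|\xi|=R$ and use $|\hat\rho|\le1$.

*Step 2: one round.* Let $\Gamma_n:=G_{n_0}\cap\dots\cap G_n$ and $\mu_n(B):=P(\Gamma_n\cap\{Y_n\in B\})$. For a small $\epsilon\in(0,1)$, to be fixed below, set
$$\sigma_n^2:=\epsilon\gamma_n,\qquad e_n:=\|\phi_{\sigma_n}*\mu_n\|^2<\infty.$$
Constants that may depend on $\epsilon$ carry a subscript. The assumption on the step sizes gives $\gamma_n\ge c/n$ and $\gamma_n-\gamma_{n+1}\le K\gamma_n^2$. In particular $\beta_n=o(\sqrt{\gamma_n})$.

Fix a large $n$. Drop the index $n$ from $\gamma,\beta,\kappa,F,\Sigma,Y,\mu$, and write $\Delta:=\Delta Y_n$ and $\sigma:=\sigma_{n+1}$. On $\Gamma_n$, conditions (i)–(iii) imply $|\Delta|\le\sigma$ and
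$$\mathsf E_n\Delta\Delta^T=\gamma^2(\Sigma+FF^T)(Y)+O(\gamma^{3/2}\beta),\qquad\mathsf E_n|\Delta|^2\le K\gamma^2,\qquad\mathsf E_n|\Delta|^3\le K\gamma^2\beta.$$
Let $\mathbf E$ denote the expectation restricted to $\Gamma_n$, and put
$$\rho(x):=\mathbf E\,\phi_\sigma(x-Y),\qquad\rho'(x):=\mathbf E\,\phi_\sigma(x-Y-\Delta).$$
Since $\Gamma_{n+1}\subseteq\Gamma_n$ and $\phi>0$, we have $e_{n+1}\le\|\rho'\|^2$. Moreover
$$\rho'-\rho=-\operatorname{div}J,\qquad J(x):=\mathbf E\int_0^1\Delta\,\phi_\sigma(x-Y-s\Delta)\,ds.$$
Taylor's theorem gives
$$J=\mathbf E\big[\Delta\,\phi_\sigma(x-Y)\big]-\tfrac12\mathbf E\big[\Delta\Delta^T\nabla\phi_\sigma(x-Y)\big]+O\big(\sigma^{-2}\,\mathbf E[|\Delta|^3\psi_\sigma(x-Y)]\big).$$

We insert the conditional moments of $\Delta$. Then we move the coefficients from $Y$ to $x$ by means of
$$F(Y)=F(x)-DF(x)(x-Y)+O(|x-Y|^2),$$
$$(\Sigma+FF^T)(Y)=(\Sigma+FF^T)(x)+O(|x-Y|).$$
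The three moment errors contribute multiples of $\psi_\sigma*\mu$ of order $\gamma\beta$, $\gamma^{3/2}\beta/\sigma$ and $\gamma^2\beta/\sigma^2$. The two remainders just displayed contribute multiples of order $\gamma\sigma^2$ and $\gamma^2$. Hence
$$J=\gamma F\rho-\gamma\,DF\,\big((x\phi_\sigma)*\mu\big)-\tfrac12\gamma^2(\Sigma+FF^T)\nabla\rho+O_\epsilon(\gamma\beta)\,\psi_\sigma*\mu.\tag{10}$$
In the same way, a first order expansion of $\rho'$ has errors of order $\gamma^2/\sigma^2$, $\gamma\beta/\sigma$ and $\gamma$. It yields
$$\rho'-\rho=-\gamma F\cdot\nabla\rho+O_\epsilon(\gamma)\,\psi_\sigma*\mu.\tag{11}$$

*Step 3: the energy inequality.* We have
$$\|\rho'\|^2-\|\rho\|^2=2\langle\nabla\rho,J\rangle+\|\rho'-\rho\|^2.$$
Insert (10) and (11). The two terms $\gamma^2\|F\cdot\nabla\rho\|^2$ cancel. With (b), (6) and (7) we get
$$\|\rho'\|^2-\|\rho\|^2\le-\gamma\int\rho^2\operatorname{div}F-(c_0-K\epsilon)\gamma^2\|\nabla\rho\|^2+K_\epsilon\big(\gamma\beta\|\rho\|\|\nabla\rho\|+\gamma^2\|\rho\|^2\big).$$

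By (a) and (iv), on $\Gamma_n$ we have $-\operatorname{div}F(x)\le\kappa+K|x-Y|^4/\gamma$ for all $x$. Multiplying by $\phi_\sigma(x-Y)$ and applying $\mathbf E$ gives
$$-\rho\operatorname{div}F\le\kappa\rho+K\gamma\,\psi_\sigma*\mu.$$
So the term with the divergence is at most $(\gamma\kappa+K\gamma^2)\|\rho\|^2$.

Now fix $\epsilon$ so small that $K\epsilon\le c_0/4$ in the gradient term, and that $2m(\sigma_n^2-\sigma_{n+1}^2)\le c_0\gamma_n^2/8$ for all $n$. The mixed term is at most $\frac{c_0}4\gamma^2\|\nabla\rho\|^2+K\beta^2\|\rho\|^2$. Therefore, for some constant $K_1$,
$$\|\rho'\|^2\le\big(1+\gamma\kappa+K_1n^{-1-2\delta}+K_1\gamma^2\big)\|\rho\|^2-\tfrac{c_0}2\gamma^2\|\nabla\rho\|^2.$$
Set $t_n:=\gamma_n\kappa_n+K_1n^{-1-2\delta}$. We estimate $(K_1+1)\gamma^2\|\rho\|^2$ by (9), with $R^2=4(K_1+1)/c_0$. This gives
$$\|\rho'\|^2\le(1+t_n-\gamma^2)\|\rho\|^2+K_2\gamma^2-\tfrac{c_0}4\gamma^2\|\nabla\rho\|^2.$$
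For large $n$ the bracket lies in $[0,2]$. By (8) we have $\|\rho\|^2\le e_n+\frac{c_0}8\gamma^2\|\nabla\rho\|^2$. Thus
$$e_{n+1}\le(1+t_n-\gamma_n^2)e_n+K_2\gamma_n^2.$$
It follows that $\max(e_{n+1},K_2)\le(1+t_n)\max(e_n,K_2)$, and hence $e_n\le K\exp(\sum_{k<n}\gamma_k\kappa_k)$.

Finally, by the Cauchy–Schwarz inequality,
$$\mu_n(B)\int_{|x|\le1}\phi\ \le\int_{B[\sigma_n]}\phi_{\sigma_n}*\mu_n\ \le\ \big|B[\sqrt{\gamma_n}]\big|^{1/2}e_n^{1/2}.\qquad\square$$

**Proof of Theorem 2:** Fix $K$, $\delta$ and a compact set $B_0\subset U$. Let $G_n$ be the event that $Y_n\in B_0$ and (i)–(iii) hold. It suffices to consider $\Gamma:=\bigcap_{n\ge n_0}G_n$ for large $n_0$.

Modify $F_n$ and $\Sigma_n$ outside a neighbourhood of $B_0$ so that (a) and (b) hold on $\mathbf R^d$. Then (iv) holds with $\kappa_n=0$. By Theorem 1, for every compact $B$,
$$P\big(\Gamma\cap\{Y_n\in B\text{ for all large }n\}\big)\le(M|B|)^{1/2}.\tag{12}$$

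Let $O\supseteq\mathcal N$ be open. If a bounded sequence has all its limit points in $O$, then it eventually lies in one of the increasing compact sets
$$\{y:\ |y|\le j,\ \operatorname{dist}(y,O^c)\ge1/j\},\qquad j=1,2,\dots$$
So the probability that $\Gamma$ occurs and all limit points lie in $\mathcal N$ is at most $(M|O|)^{1/2}$. This can be made arbitrarily small. $\square$

From now on we divide the payoffs by $C$, so that $\gamma_n=n^{-\nu}$. We use two standard facts.

(A) Let $V_n,h_n\ge0$ be adapted. Almost surely on the event that $\mathsf E_nV_{n+1}\le V_n-h_n$ for all large $n$, the sequence $V_n$ has a finite limit and $\sum h_n<\infty$ (Robbins and Siegmund, 1971).

(B) A martingale with increments $O(\gamma_n)$ is almost surely $o(\sum_{k\le n}\gamma_k)$.

By (2) and (B), a limit of $x(n)$ is almost surely a fixed point. The following lemma describes the actions whose probability tends to zero.

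**Lemma 1** *Let $w_n>0$ be adapted and $\lambda\ne0$. Suppose that on some event $w_n\to0$ and that, for large $n$, $|\Delta w_n|\le K\gamma_n$ with conditional probability one and*
$$\mathsf E_n|\Delta w_n|\le K\gamma_nw_n,\qquad\mathsf E_n\Delta w_n=\gamma_nw_n(\lambda+\eta_n),\qquad\eta_n\to0.$$
*Then almost surely on this event:*

1. *If $\lambda<0$, then $w_n=O\big(\exp\sum_{k<n}\gamma_k(\lambda+\eta_k)\big)$.*
2. *If $\lambda>0$, then $w_n=o(\gamma_n)$.*
3. *If $\nu=1$ and $-1<\lambda<0$, then either $w_n=o(1/n)$, or $w_n\ge n^{-1+\delta}$ for some $\delta>0$ and all large $n$.*

**Proof:** For the first part apply (A) to $w_n\exp(-\sum_{k<n}\gamma_k(\lambda+\eta_k))$.

For the other parts let $s_n:=w_n/\gamma_n$, so that
$$\Delta s_n=w_n(\gamma_{n+1}^{-1}-\gamma_n^{-1})+\Delta w_n/\gamma_{n+1}.$$
In both cases $\mathsf E_n\Delta s_n\ge2cw_n$ and $\mathsf E_n(\Delta s_n)^2\le Kw_n$ for large $n$. Put $V_n:=1/(s_n+R)$ with $R:=K/c$. Then $\Delta V_n\le V_n^2\big(-\Delta s_n+(\Delta s_n)^2/R\big)$, and hence
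$$\mathsf E_n\Delta V_n\le-c\,\gamma_ns_nV_n^2.$$
By (A), $V_n$ converges and $\sum\gamma_ns_nV_n^2<\infty$. Since $\sum\gamma_n=\infty$, either $s_n\to0$ or $s_n\to\infty$.

Suppose $s_n\to\infty$. In the third part we then have $\mathsf E_n\Delta V_n\le-cV_n/(2n)$ for large $n$. By (A), $n^{c/2}V_n$ is bounded, which gives the lower bound on $w_n$.

In the second part we have $|\Delta w_n|\le w_n/2$ for large $n$, and so
$$\mathsf E_n\Delta(1/w_n)\le w_n^{-2}\gamma_n\big(-\tfrac\lambda2w_n+K\gamma_n\big)\le0.$$
By (A), $1/w_n$ is bounded. This contradicts $w_n\to0$, so $s_n\to0$. $\square$

The next lemma removes the influence of slowly decaying actions near a neutral point. It is a case of the stable foliation theorem (cf. Fenichel, 1974), and we include the short proof.

**Lemma 2** *Let $\tilde F$ be a smooth vector field of the form $\dot\alpha=f(\alpha,z)$, $\dot z_i=z_i\Lambda_i(\alpha,z)$ which vanishes at the origin. Suppose that all $\Lambda_i(0)<0$ and that $D_\alpha f(0)$ has only eigenvalues with real part zero. Then near the origin there is a $C^2$ map $\pi$ with*
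$$\pi(\alpha,0)=\alpha,\qquad D\pi(y)\tilde F(y)=f(\pi(y),0).$$

**Proof:** Multiply the nonlinear part of $\tilde F$ by $\chi(y/\eta)$, where $\chi$ is a smooth cutoff function equal to one near the origin. The field keeps its form. Its Jacobian now differs everywhere by $O(\eta)$ from $D\tilde F(0)$, and $\Lambda_i\le-c$ everywhere, with $c$ independent of small $\eta$. We can write $f(\alpha,z)-f(\alpha,0)=H(\alpha,z)z$, where $H$ and its derivatives are bounded.

Let $\Phi_t(y)=(\alpha(t),z(t))$ be the flow, and $\Psi_t$ its restriction to $z=0$. Put $\epsilon:=c/10$ and choose $\eta$ small. By Gronwall's inequality and variation of constants, for $t\ge0$ the derivatives of order $j=1,2,3$ of $\Phi_t$ and of $\Psi_{-t}$ are $O(e^{j\epsilon t})$.

Since $z_i(t)=z_i(0)\exp\int_0^t\Lambda_i(\Phi_sy)\,ds$, the $C^2$ norm of $y\mapsto z(t)$ on bounded sets is $O(e^{(2\epsilon-c)t})$. Therefore
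$$\frac d{dt}\Psi_{-t}(\alpha(t))=D\Psi_{-t}(\alpha(t))\,H(\Phi_ty)\,z(t)$$
has $C^2$ norm $O(e^{(9\epsilon-c)t})$, which is integrable. So $\pi(y):=\lim_{t\to\infty}\Psi_{-t}(\alpha(t))$ exists and is $C^2$. It satisfies $\pi(\alpha,0)=\alpha$ and $\pi\circ\Phi_t=\Psi_t\circ\pi$. Differentiating at $t=0$ completes the proof. $\square$

**Proof of Theorem 3:** We may assume that $x^*$ is a fixed point. Let $S$ be its support and $\alpha^*$ its coordinate vector. We work on the event $x(n)\to x^*$. By (3), Lemma 1 applies to every $x_i(n)$ with $i\notin S$, with $\lambda=\lambda_i(x^*)$.

If $\nu<1$, the lemma gives $\zeta_n=O(\gamma_n)$. By (5) the process $\alpha(n)$ satisfies (i)–(iii). Theorem 2 with $\mathcal N=\{\alpha^*\}$ proves the claim.

Let $\nu=1$. Let $T$ be the set of $i\notin S$ with $\lambda_i(x^*)<0$, and put $z:=(x_i)_{i\in T}$, $y:=(\alpha,z)$ and $y^*:=(\alpha^*,0)$. By Lemma 1, $\zeta_n=O(n^{-\delta})$ for some $\delta\in(0,1)$, and the actions outside $S\cup T$ have probability $o(1/n)$.

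Let $\tilde F$ be the replicator field of the game restricted to $S\cup T$, written in the coordinates $y$. It is smooth in a full neighbourhood of $y^*$. Let $G_n$ be the event that $y(n)$ lies in a small such neighbourhood and that $x_i(n)\le1/n$ for $i\notin S\cup T$. It holds for all large $n$. On $G_n$, (2) gives $\Delta y=O(1/n)$ and
$$\mathsf E_n\Delta y=\frac{\tilde F(y)}n+O(n^{-2}),\qquad n^2\,\mathrm{Cov}_n\Delta y=\begin{pmatrix}\Sigma^S(\alpha)&0\\0&0\end{pmatrix}+O(\zeta_n+n^{-1}).\tag{13}$$
The eigenvalues of $D\tilde F(y^*)$ are those of $DF^S(\alpha^*)$ together with the negative numbers $\lambda_i(x^*)$, $i\in T$. Since $DF^S$ has trace zero, there are two cases.

*Case 1: all eigenvalues of $DF^S(\alpha^*)$ have real part zero.* Take $\pi$ from Lemma 2, centred at $y^*$, and set $Y_n:=\pi(y(n))$. Then $Y_n=\alpha(n)+O(\zeta_n)$ and $D_\alpha\pi(y(n))=I+O(\zeta_n)$. By (13) and Taylor's theorem, $\Delta Y_n=O(1/n)$ and
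$$\mathsf E_n\Delta Y_n=\frac{F^S(Y_n)}n+O(n^{-2}),\qquad n^2\,\mathrm{Cov}_n\Delta Y_n=\Sigma^S(Y_n)+O(n^{-\delta}).$$
So (i)–(iii) hold, while $Y_n\to\alpha^*$. By Theorem 2 this has probability zero.

*Case 2: some eigenvalue has positive real part.* Here we follow the argument of Pemantle (1990). The unstable subspace $W$ of $D\tilde F(y^*)$ lies in $\{z=0\}$. The centre-stable manifold theorem gives a $C^2$ map $h$ with values in $W$, whose zero set is locally invariant and contains $y^*$, and for which $Dh(y^*)$ is the spectral projection onto $W$.

By invariance, $Dh(y)\tilde F(y)=L(y)h(y)$ with a continuous matrix function $L$, and $L(y^*)=D\tilde F(y^*)|_W$. Choose a scalar product on $W$ with $\langle L(y)v,v\rangle\ge0$ for $y$ near $y^*$.

Let $U_n:=h(y(n))$. Since $\Sigma^S$ is positive definite, (13) shows that the trace of $\mathrm{Cov}_n\Delta U_n$ is at least a constant times $n^{-2}$. If the neighbourhood in $G_n$ is small enough, then on $G_n$ and for large $n$
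$$|\Delta U_n|\le\frac Kn,\qquad\mathsf E_n|U_{n+1}|\ge|U_n|-\frac K{n^2},\qquad\mathsf E_n|U_{n+1}|^2\ge|U_n|^2+\frac c{n^2}.$$

Fix a large $R$. Let $\tau$ be the first round $n\ge n_1$ at which $G_n$ fails or $n|U_n|^2>R^2$. Before $\tau$ the process $n|U_n|^2$ is bounded, has bounded increments, and has drift at least $c/n$. Hence $\tau<\infty$ almost surely.

From $\tau$ until $G_n$ first fails, the drift lowers $|U_n|$ by at most $K/\tau$ in total, and the martingale part has variance at most $K/\tau$. By Doob's inequality, with conditional probability at least $1/2$ either some $G_n$ fails or $|U_n|\ge R/(2\sqrt\tau)$ for all $n\ge\tau$.

Thus the event $\bigcap_{n\ge n_0}G_n\cap\{U_n\to0\}$ has conditional probability at most $1/2$ given $\mathbf F_{n_1}$, for every large $n_1$. By Lévy's zero-one law its probability is zero. $\square$

**Proof of Theorem 4:** We work on the event $\mathcal L\subset Q_S$, which we may assume to have positive probability. On it $\alpha(n)$ is bounded and $\zeta_n\to0$. If $S$ contains all actions, the claim follows from (5) and Theorem 2. So consider a regular two-player game.

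*Step 1: the actions outside $S$ have constant growth rates.* The right side of (4) is now a linear map $\mathcal A(x)$. By (2) and (B), the averages of $\mathcal A(x(k))$ with weights $\gamma_k$ tend to zero. So $\mathcal A$ vanishes at some point $x^*$ of the convex hull of $\mathcal L$, and $x^*$ is a fixed point in $Q_S$.

By regularity, $\mathcal A$ maps the affine hull of $Q_S$ bijectively onto $\mathbf R^d$, and $\lambda_i:=\lambda_i(x^*)\ne0$ for $i\notin S$. Hence for each $i\in A^p\setminus S$ there is a linear form $\ell_i$ with
$$u_i(x)-u_{o(p)}(x)=\lambda_i+\ell_i(\mathcal A(x)),\qquad x\in Q_S.$$
Define
$$w_i:=k_i(x)\,x_i,\qquad k_i(x):=e^{-\ell_i(\alpha)}/x_{o(p)}.$$
Then $(\alpha,w)$ are smooth coordinates near any compact part of $Q_S$. In these coordinates the replicator dynamics has $\dot w_i=w_i\Lambda_i(\alpha,w)$, where $\Lambda_i$ is smooth and $\Lambda_i(\alpha,0)=\lambda_i$ for all $\alpha$.

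From (2), (3) and $\Delta w_i=k_i\Delta x_i+x_i\Delta k_i+\Delta x_i\Delta k_i$ we get
$$\Delta w_i=O(\gamma_n),\qquad\mathsf E_n|\Delta w_i|=O(\gamma_nw_i),\qquad\mathsf E_n\Delta w_i=\gamma_nw_i\big(\Lambda_i(\alpha,w)+O(\gamma_n)\big).\tag{14}$$
So Lemma 1 applies with $\eta_n=O(\zeta_n+\gamma_n)$. For $\nu<1$ it gives $\zeta_n=O(\gamma_n)$, and the claim follows from (5) and Theorem 2.

Let $\nu=1$. The lemma first shows that $\zeta_n$ decays like a power of $n$. Hence $\sum|\eta_n|/n<\infty$, and therefore $w_i=O(n^{\lambda_i})$ whenever $\lambda_i<0$.

Let $T$ be the set of those $i$ with $-1<\lambda_i<0$ for which the lower bound in the third part of the lemma holds. We may treat $T$ as fixed. Put $r_i:=\sqrt{w_i}$. For a small $\delta\le1/4$ and all large $n$ we have
$$|\alpha|\le K,\qquad n^{-1/2+\delta}\le r_i\le Kn^{\lambda_i/2}\le n^{-\delta}\quad(i\in T),\qquad w_i\le K/n\quad(i\notin S\cup T).$$
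Let $G_n$ be the event that these inequalities hold at round $n$.

*Step 2: the enlarged process.* We apply Theorem 1 to $Y_n:=(\alpha,(r_i)_{i\in T})$. The square roots, as in Akin (1979), make the noise nondegenerate at the boundary.

Let $F$ be the replicator field of the game restricted to $S\cup T$, in these coordinates. Its $r_i$-component is $\frac12r_i\Lambda_i$. It is smooth across $r=0$, and
$$\operatorname{div}F=-\kappa+O(|r|),\qquad\kappa:=-\tfrac12\sum_{i\in T}\lambda_i.$$
We cut it off outside a neighbourhood of $\{|\alpha|\le K,\ r=0\}$. Then (a) holds, and (iv) holds on $G_n$ with $\kappa_n=\kappa+Kn^{-\delta}$.

For the $\alpha$-components, (i) and (ii) follow from (2). For the others we use
$$|\Delta r_i|\le\frac{|\Delta w_i|}{r_i},\qquad\Delta r_i=\frac{\Delta w_i}{2r_i}-\frac{(\Delta r_i)^2}{2r_i}.$$
With (14), the inequality gives $|\Delta r_i|\le Kn^{-1/2-\delta}$, which is (i), and also $\mathsf E_n(\Delta r_i)^2\le Kn^{-2}$. So the last term of the identity has mean $O(n^{-3/2-\delta})$, and (14) yields (ii).

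We check (iii). If $i\in T\cap A^p$ is not played, then $\Delta r_i=O(r_i/n)$. It is played with probability $x_i=r_i^2/k_i$, and in that case
$$\Delta r_i=\frac{k_i\,u^p(a_n)}{2nr_i}\big(1+O(n^{-\delta})\big).$$
Hence
$$n^2\,\mathsf E_n(\Delta r_i)^2=\tfrac14k_i\,\mathsf E_n\big[u^p(i,a_n^{-p})^2\big]+O(n^{-\delta}).$$
Evaluating the first term on the right at the point of $Q_S$ with the same $\alpha$ changes it by $O(n^{-\delta})$. This gives a smooth positive function $b_i(\alpha)$.

Furthermore $n\,\mathsf E_n|\Delta r_i|=O(r_i)$. Two different actions $i,j$ are played together with probability at most $x_ix_j$, so $n^2\,\mathsf E_n|\Delta r_i\Delta r_j|=O(r_ir_j)$. Together with (5), this proves (iii) for the block diagonal matrix with blocks $\Sigma^S(\alpha)$ and $b_i(\alpha)$. After a modification for large $|\alpha|$, this matrix satisfies (b).

*Step 3: comparison of volumes.* Let $B\subset\mathbf R^d$ be compact. On $G_n\cap\{\alpha(n)\in B\}$ the point $Y_n$ lies in
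$$B\times\prod_{i\in T}[0,Kn^{\lambda_i/2}].$$
Since $\lambda_i>-1$, the $n^{-1/2}$-neighbourhood of this set has volume at most $K\,|B[n^{-1/2}]|\,n^{-\kappa}$. On the other hand $\exp(\sum_{k<n}\kappa_k/k)\le Kn^{\kappa}$.

The two powers of $n$ cancel in Theorem 1. Thus (12) holds for the process $\alpha(n)$, and we conclude as in the proof of Theorem 2. $\square$

**Proof of Proposition 1:** With observed actions, (2) and (3) hold with
$$g_i(x,a)=x_i\Big(u^p(i,a^{-p})-\sum_{j\in A^p}x_ju^p(j,a^{-p})\Big).$$
Apart from these relations, the proof of Theorem 3 used only that $\Sigma^S$ is positive definite. The derivative of a nonzero linear form $v\cdot\alpha$ in the direction $g(x,a)$ is now
$$\sum_p\sum_{i\in S\cap A^p}v_iu^p(i,a^{-p}).$$
If this were the same for all pure profiles $a$ in $S$, its expectation $v\cdot F^S$ would be constant on $Q_S$. That is impossible if $Q_S$ contains a fixed point, since $DF^S$ is nonsingular there. So each of the finitely many fixed points that are not pure is unattainable.

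With bandit feedback, the martingale part of each score converges, because $\sum\gamma_n^2/\epsilon_n<\infty$. If $x(n)\to x^*$, it follows that
$$y_i(n)=\big(u_i(x^*)+o(1)\big)\sum_{k<n}\gamma_k.$$
Hence $x^*$ is one of the finitely many Nash equilibria. Suppose it is not pure, and let $S$ be its support. By regularity the actions outside $S$ are strictly inferior. As $\nu<1$, this gives $\zeta_n=O(\gamma_n)$.

Near $x^*$ the increments of $\alpha_i=y_i-y_{o(p)}$ are $O(\gamma_n)$. Their mean divided by $\gamma_n$ and their covariance divided by $\gamma_n^2$ are smooth functions of $x$ and $\epsilon_n$. Restricting these functions to $x\in Q_S$ defines $F_n$ and $\Sigma_n$ for which (i)–(iii) hold.

The components of $F_n$ belonging to a player do not depend on his own strategy, so $\operatorname{div}F_n=0$. Also $\Sigma_n$ converges locally uniformly to the positive definite matrix $\Sigma^S$ of section 3. Theorem 2 completes the proof. $\square$

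**Proof of Theorem 5:** If the third alternative fails, every $x_i(n)$ either tends to zero or is bounded away from zero. Then $\mathcal L$ lies in one open face $Q_S$. If this face is a vertex, the first alternative holds.

Otherwise we use that $\mathcal L$ is almost surely compact and invariant under the replicator dynamics. This holds for every recursion (2) on a compact set with bounded noise and $\gamma_n=n^{-\nu}$ (Benaïm, 1999, sections 4 and 5).

Let $\mathcal N$ be the set of points whose orbit is relatively compact in $Q_S$ and which are either fixed or not recurrent. There are finitely many fixed points, and $F^S$ preserves volume. By Poincaré's recurrence theorem $\mathcal N$ is a null set. By Theorem 4, $\mathcal L$ almost surely contains a point outside $\mathcal N$. The orbit of this point lies in $\mathcal L$, is recurrent, and is not constant. $\square$

**Proof of Theorem 6:** The first part follows from Theorem 3, since a limit is almost surely one of the finitely many fixed points.

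We turn to the second part. As long as player $p$ has always played $a^p$, equation (1) gives
$$1-x_{a^p}(n)=\big(1-x_{a^p}(1)\big)\prod_{k<n}\big(1+\gamma_ku^p(a_k)\big)^{-1}.\tag{15}$$
For $\nu<1$ this is summable in $n$. So with positive probability $a$ is played forever, and then $x(n)\to a$.

Let $\nu=1$, and recall that $C=1$. Suppose that $a$ is attainable. On the event $x(n)\to a$, Lemma 1 shows that the probabilities of all other actions decay like a power of $n$. By the conditional Borel–Cantelli lemma for bounded nonnegative summands,
$$\sum_n\frac1n\mathbf 1\{a_n\ne a\}<\infty.\tag{16}$$
Hence for every $i\in A^p$
$$x_i(n)\ge x_i(1)\prod_{k<n}\big(1+u^p(a_k)/k\big)^{-1}\ge c\,n^{-u^p(a)}.$$
If $i$ is a better reply than $a^p$, then $x_i(n)=o(1/n)$ by Lemma 1. This forces $u^p(a)>1$.

Conversely, let $I$ be the set of players with $u^p(a)>1$, and suppose that all others play best replies at $a$. By regularity these best replies are strict. Consider the auxiliary process in which the players in $I$ are made to play $a^p$ in every round, and put $w_n:=\sum_{p\notin I}(1-x_{a^p}(n))$.

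By (3), $\mathsf E_n\Delta w_n\le-cw_n/n$ whenever $w_n$ is small and $n$ is large. A long initial run of $a$ makes $w_n$ as small as we wish. By the maximal inequality for nonnegative supermartingales, $w_n$ then stays small forever with positive probability. On this event (A) gives $w_n\to0$ and $\sum w_n/n<\infty$, so (16) holds. By (15), $1-x_{a^p}(n)=O(n^{-u^p(a)})$ for $p\in I$. Thus on this event $x(n)\to a$ and
$$Z:=\prod_n\prod_{p\in I}x_{a^p}(n)>0.$$

For the original process, the probability that the players in $I$ always play $a^p$ and that $x(n)\to a$ equals the expectation of $Z\,\mathbf 1\{x(n)\to a\}$ under the auxiliary process. It is therefore positive.

For the third part, the first two parts show that the attainable points are the pure Nash equilibria, which are strict by regularity. If there is none, $x(n)$ almost surely does not converge. By the strong law for martingales, the empirical frequencies differ from $\frac1n\sum_{k\le n}x(k)$ by $o(1)$. By Hardy's Tauberian theorem, a sequence with increments $O(1/n)$ converges whenever its arithmetic means do. Hence the empirical frequencies do not converge either. $\square$
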